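# Tight Query Complexity of Quantum Linear System Solvers in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum linear system (QLS) solver prepares, up to error $\epsilon$, the normalized solution of an $N\times N$ system with condition number $\kappa$ and sparsity $s$. Mori, Kikuchi, Benedetti and Rosenkranz proved that this takes $\Omega(\kappa\sqrt s)$ matrix queries. Later work raised the bound to $\Omega(\kappa\sqrt s\log(1/\epsilon))$ for sufficiently large $N$. These constructions never certify more than order $N$ queries, although the matrix can have $Ns$ non-zero entries. We prove that the query complexity in every dimension is
$$\Theta\big(\min\{\kappa\sqrt s\,\log(1/\epsilon),\ Ns\}\big).$$
In particular, a dense system requires $\Theta(N^2)$ queries exactly when $\kappa\log(1/\epsilon)=\Omega(N^{3/2})$. The lower bound rests on the hardness of estimating the mean entry of a random matrix of bounded spectral norm. It also covers solvers that may report failure, provided $N=\Omega(s\log(1/\epsilon))$, and hence in every dimension at constant error. The matching algorithm never reports failure.

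## 1 Introduction

A query lower bound shows how much of its input an algorithm must inspect, and so it has to level off at the size of the input. To know the complexity of a problem completely, one must know where and how this happens. We answer this question for the quantum linear system (QLS) problem. Given an invertible $N\times N$ matrix $A$ with condition number $\kappa$ and sparsity $s$, and a state $|b\rangle$, the task is to prepare $|x\rangle\propto A^{-1}|b\rangle$ up to error $\epsilon$.

The line of work started by Harrow, Hassidim and Lloyd [1] reached the optimal complexity $\Theta(\kappa\log(1/\epsilon))$ at constant sparsity [2, 3]. Mori, Kikuchi, Benedetti and Rosenkranz [4] proved the lower bound $\Omega(\kappa\sqrt s)$ at constant error and asked for a joint bound. Patel [5], Bravo-Prieto, Harrow and Kothari [6], and Berry, Rawat, Simon and Low [7] then obtained $\Omega(\kappa\sqrt s\log(1/\epsilon))$. Refs. [6, 7] also give matching solvers with a success flag. Dong and Fan [8] extended the lower bound to positive-definite systems of dimension $\mathrm{poly}(\kappa,s,1/\epsilon)$.

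All these lower bounds need a large dimension. The instances of Refs. [4–7] consist of $k=\Theta(\kappa\log(1/\epsilon))$ blocks of size $m=\Theta(s)$, each hiding a search problem. They have dimension at least $km$ and certify order $k\sqrt m$ queries. No choice of $k$ and $m$ therefore gives more than order $N$ queries, which is also the limit of the bound $\Omega(\min\{\kappa,N\})$ in Ref. [9]. For a dense matrix with $\kappa=N^{3/2}$, these results place the complexity between $N$ and $N^2$. An $\Omega(N^2)$ bound is known for the determinant [10], but that problem has no promise on the condition number.

We close this gap by proving that the query complexity of QLS is
$$\Theta\big(\min\{\kappa\sqrt s\,\log(1/\epsilon),\ Ns\}\big),\tag{1.1}$$
with absolute constants, for all $2\le s\le N$ and all $\kappa$ and $1/\epsilon$ above fixed thresholds. The three-parameter bound thus holds as soon as $N=\Omega(\kappa\log(1/\epsilon)/\sqrt s)$. This threshold is a factor $s^{3/2}$ below the earlier one and is best possible. Below it, reading the whole matrix is optimal.

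The proof has three parts. First, we replace each search block by a random matrix that hides one bit in the mean of its $m^2$ entries. Such a block can cost order $m^2$ queries. This proves the lower bound when $N=\Omega(s\log(1/\epsilon))$. Second, in smaller dimension, where a long enough chain of blocks does not fit, we derive the dependence on $\epsilon$ from the normalization of $|x\rangle$. Third, we remove the success flag from the solver of Ref. [6] at a constant-factor cost. Simple repetition would lose another factor $\log(1/\epsilon)$.

Section 2 fixes the model and states two lemmas, which are proved in the appendices. Sections 3 and 4 contain the lower bounds, the second being our main result. Section 5 gives the upper bound, and Section 6 discusses what remains open.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $[k]=\{1,\dots,k\}$, and $L=\ln(1/\epsilon)$. Throughout the paper,
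$$2\le s\le N,\qquad \kappa\ge2500,\qquad 0<\epsilon\le1/100 .$$
The numerical thresholds are not optimized, and all asymptotic constants are absolute.

**Problem 1 (Quantum linear system).** *Let $A\in\mathbb C^{N\times N}$ have at most $s$ non-zero entries in each row and column, with $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$. Given a circuit preparing $|b\rangle$, output a state within trace distance $\epsilon$ of $|x\rangle=A^{-1}|b\rangle/\|A^{-1}|b\rangle\|$.*

Euclidean error $\epsilon$, as required in Refs. [4, 5], implies trace distance at most $\epsilon$, so our lower bounds apply to that formulation. A *flagged solver*, as in Ref. [6], may report failure with probability at most $1/2$ and must meet the error requirement conditioned on success. Every solver for Problem 1 is also a flagged solver.

**Definition 1 (Sparse access [4, 6]).** *The position oracle maps $|i,\nu\rangle$ to $|i,j(i,\nu)\rangle$, where $j(i,1),\dots,j(i,s)$ are distinct columns covering the support of row $i$. The value oracle maps $|i,j,z\rangle$ to $|i,j,z\oplus A_{ij}\rangle$, where entries have exact finite binary encodings. These oracles, their inverses and their controlled versions are available for $A$ and $A^\dagger$.*

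We count the worst-case number of calls to these oracles. The circuit for $|b\rangle$, with its inverse and controlled versions, is free. Our hard instances have a known $|b\rangle$ and a known set of non-zero positions, so the convention for the position oracle does not affect the lower bounds.

We use the polynomial method [11] in the following form. For a signed measure $\psi$, write $\psi(F)=\int F\,d\psi$.

**Definition 2 (Local functions and hard measures).** *A function of several variables is $D$-local if it is a finite sum of bounded Borel functions, each depending on at most $D$ variables. A signed measure $\psi$ on real $m\times m$ matrices is $(D,\xi)$-hard if its total variation norm is at most $1$ and $|\psi(F)|\le\xi$ for every $D$-local function $F$ of the entries with values in $[-1,1]$.*

Let $u=(1,\dots,1)^T/\sqrt m$. Let $\mu$ be a probability measure on real $m\times m$ matrices $Y$ satisfying
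$$u^TYu=0,\qquad\|Y\|\le16/17.\tag{2.1}$$
For $0<\tau\le1/17$ and $t\in[-1,1]$, let $\mu_t$ be the law of
$$M=Y+t\tau\,uu^T,\qquad Y\sim\mu .\tag{2.2}$$
Every such matrix has $\|M\|\le1$ and $u^TMu=t\tau$. For an integer $\ell\ge1$, define
$$\psi_{\rm odd}=\frac{\mu_1-\mu_{-1}}2,\qquad
\psi_{\rm even}=2^{-\ell}\sum_{i=0}^{\ell}(-1)^i\binom{\ell}{i}\frac{\mu_{\sqrt{i/\ell}}+\mu_{-\sqrt{i/\ell}}}2 .$$
The second measure takes a finite difference of order $\ell$ in the variable $t^2$. For smooth $\phi$, applying the fundamental theorem of calculus $\ell$ times gives
$$\sum_{i=0}^{\ell}(-1)^i\binom{\ell}{i}\phi(i/\ell)=(-\ell)^{-\ell}\,\mathbb E\,\phi^{(\ell)}(\zeta),\tag{2.3}$$
where $\zeta$ is the average of $\ell$ independent uniform variables on $[0,1]$.

**Lemma 1 (Hardness of the mean of a contraction).** *Let $\eta=10^{-5}$. There is an absolute constant $c>0$ with the following property. Let $0<\tau\le1/17$ and $1\le\ell\le c\,m^{3/2}$, and put*
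$$D=c\min\{\ell\sqrt m/\tau,\ m^2\}.$$
*Then $\mu$ can be chosen so that $\psi_{\rm even}$ is $(D,\eta^\ell)$-hard and, if $\ell=1$, $\psi_{\rm odd}$ is $(D,\eta)$-hard.*

The case $\ell=1$ is an analogue of the mean-estimation bound of Nayak and Wu [12]. The difficulty lies in large $\ell$. A Gaussian matrix at the natural scale violates the norm bound with probability $e^{-\Theta(m)}$, whereas $\eta^\ell$ can be as small as $e^{-\Theta(m^{3/2})}$. The violating matrices therefore cannot be treated as an error term. Appendix A removes them with a smooth cutoff.

The next lemma combines $k$ blocks and connects them to QLS. It is proved in Appendix B.

**Lemma 2 (Composition).** *Let $\psi$ be $(D,\xi)$-hard, with $\xi\le1$, and concentrated on a set $\mathcal S$. Let $A=A(M_1,\dots,M_k)$ be a real $N\times N$ matrix supported on a fixed pattern with at most $s$ positions in each row and column. Suppose that each entry of each $-M_j/3$ occupies one fixed position and that all other entries are constants. Suppose also that*
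$$\|A\|\le2/3,\qquad\|A^{-1}\|\le\kappa/2\qquad\text{on }\mathcal S^k .\tag{2.4}$$
*Fix $|b\rangle$ and an observable $Q$ with $\|Q\|\le1$. If a flagged solver makes at most $kD/4$ queries, there is a bounded Borel function $p$ such that*
$$|\psi^{\otimes k}(p)|\le(8\xi)^{k/2}\tag{2.5}$$
*and, at every point of $\mathcal S^k$,*
$$p=\alpha\big(\langle x|Q|x\rangle+\beta\big)\quad\text{for some }\alpha\in[1/2,1],\ |\beta|\le4\epsilon .\tag{2.6}$$
*If the solver never reports failure, then $\alpha=1$.*

When a construction uses fewer than $N$ coordinates, we pad $A$ with diagonal entries $1/3$ and $|b\rangle$ with zeros. We fix a constant $s_0$ such that $m=\lfloor s/3\rfloor$ satisfies $m\ge3$ and $cm^{3/2}\ge1$ whenever $s\ge s_0$.

## 3 Lower bound in dimension, condition number and sparsity

We first encode a parity in a damped chain, following Refs. [1, 3, 4]. Each bit is now the sign of $u^TM_ju$. Dong and Fan [8] also transmit bits through small means, using signed matchings. Here dense blocks allow the cost of a bit to be quadratic in the size of its block.

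**Theorem 1 (Lower bound for flagged solvers).** *Every flagged solver makes*
$$\Omega\big(\min\{\kappa\sqrt s\,L,\ \kappa N/\sqrt s,\ Ns\}\big)$$
*queries. In particular, it makes $\Omega(\min\{\kappa\sqrt s\,L,\,Ns\})$ queries if $N=\Omega(sL)$ or $s<s_0$.*

*Proof.* Suppose first that $s\ge s_0$. Set
$$m=\lfloor s/3\rfloor,\quad k=\Big\lfloor\min\Big\{\frac Ns,\frac{\kappa L}{2500}\Big\}\Big\rfloor,\quad r=4\max\Big\{1,\frac kL\Big\},\quad\delta=1-\frac1r,\quad\tau=\frac{30r}{\kappa}.$$
Then $k\ge1$, $4\le r\le\kappa/625$, $\tau\le1/17$ and $k/r=\min\{k,L\}/4$. Since $\ln\delta\ge-1/(r-1)\ge-4/(3r)$, we have
$$\delta^k\ge\epsilon^{1/3}\ge20\epsilon .\tag{3.1}$$

For $z\in\{\pm1\}^k$, define matrices on the span of $e_0,\dots,e_{k+1}$ by
$$Z=\sum_{j=1}^kz_j\,e_{j+1}e_j^T,\qquad\Delta=\mathrm{diag}(r^{-1/2},1,\dots,1,r^{-1/2}),\qquad E=\Delta-\delta Z .$$
As $Z\Delta=Z$, we have $E^{-1}=\Delta^{-1}\sum_{i\ge0}\delta^iZ^i$. Rows $1,\dots,k$ of $E^{-1}$ form a matrix of norm at most $r$. Row $0$ has norm $\sqrt r$, and row $k+1$ has norm at most $\sqrt{r/(1-\delta^2)}\le r$. Hence $\|E^{-1}\|\le\sqrt{2r^2+r}\le3r/2$. The vector $v^*=E^{-1}(e_0+e_1)$ has entries
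$$v^*_0=\sqrt r,\qquad v^*_j=\delta^{j-1}z_1\cdots z_{j-1}\quad(j\in[k]),\qquad v^*_{k+1}=\sqrt r\,\delta^kz_1\cdots z_k .\tag{3.2}$$

Take $\mu$ from Lemma 1 with $\ell=1$. Let $M_j$ have the form (2.2) with $t=z_j$, and put $\mathbf M=\bigoplus_jM_j$. Define $U,U_+:\mathbb R^{k+2}\to\mathbb R^k\otimes\mathbb R^m$ by $Ue_j=U_+e_{j+1}=e_j\otimes u$ for $j\in[k]$, each map vanishing on the remaining basis vectors. Then $U_+^T\mathbf MU=\tau Z$. Our system is
$$A=\frac13\begin{pmatrix}\tau\Delta&0&-\delta U_+^T\\-U&I&0\\0&-\mathbf M&I\end{pmatrix},\qquad|b\rangle=\frac1{\sqrt2}\begin{pmatrix}e_0+e_1\\0\\0\end{pmatrix}.$$
Its sparsity is at most $m+1\le s$, and its dimension is $k+2+2km\le3km\le N$. The diagonal and off-diagonal parts of $3A$ are contractions, so $\|A\|\le2/3$.

To bound the inverse, consider $3A(v,y,w)=(f_1,f_2,f_3)$ with a right-hand side of norm $1$. Elimination gives
$$\tau Ev=f_1+\delta U_+^T(\mathbf Mf_2+f_3),\qquad(v,y,w)=(v,Uv,\mathbf MUv)+(0,f_2,\mathbf Mf_2+f_3).$$
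Thus $\|v\|\le3\sqrt3\,r/(2\tau)$ and $\|(v,y,w)\|\le\sqrt3\|v\|+\sqrt3\le5r/\tau$. It follows that $\|A^{-1}\|\le15r/\tau=\kappa/2$, so (2.4) holds.

The solution is proportional to $(v^*,Uv^*,\mathbf MUv^*)$. By (3.2), this vector has squared norm at most $2r+3\sum_{i\ge0}\delta^{2i}\le5r$. The observable $Q=e_0e_{k+1}^T+e_{k+1}e_0^T$ therefore satisfies
$$z_1\cdots z_k\,\langle x|Q|x\rangle\ge\tfrac25\delta^k .\tag{3.3}$$

Suppose a flagged solver makes $T\le kD/4$ queries, with $D$ as in Lemma 1. Apply Lemma 2 to $\psi_{\rm odd}$. Equations (2.6), (3.1) and (3.3) give
$$z_1\cdots z_k\,p\ge\delta^k/10\ge(3/40)^k .$$
The average of the left side, over uniform $z$ and independent $M_j\sim\mu_{z_j}$, equals $\psi_{\rm odd}^{\otimes k}(p)$. This contradicts (2.5), because $\sqrt{8\eta}<1/100$. Hence
$$T>\frac c4\,k\min\Big\{\frac{\kappa\sqrt m}{30r},\ m^2\Big\}.$$
If $N/s\le\kappa L/2500$, then $k=\Theta(N/s)$, and substituting $k/r=\min\{k,L\}/4$ gives the claim. Otherwise $k=\Theta(\kappa L)$, and $T=\Omega(k\sqrt m)=\Omega(\kappa\sqrt s\,L)$.

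For $s<s_0$ it suffices to prove $T=\Omega(\min\{\kappa L,N\})$. At least one query is always necessary, so assume $N\ge3$. Take $k=\min\{N-2,\lfloor\kappa L/2500\rfloor\}$, and define $r$, $\delta$ and $E$ as above. The $2$-sparse matrix $A=E/3$, with $|b\rangle\propto e_0+e_1$, satisfies (2.4) and (3.3), and (3.1) still holds. Regard $M_j=\delta z_j$ as a $1\times1$ block. Half the difference of the point masses at $\delta$ and $-\delta$ is $(1/2,0)$-hard, since it annihilates constants. The same contradiction gives $T>k/8$. ∎

## 4 Lower bound in all four parameters

When $N$ is much smaller than $sL$, there is no room for a chain of order $L$ blocks of size $\Theta(s)$. For dense matrices only a constant number of blocks fit. We instead use the fact that the output probabilities are rational functions of the block means, with high-order derivatives too large for a local function to reproduce.

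**Theorem 2 (Lower bound of QLS in every dimension).** *Every solver for Problem 1 makes $\Omega(\min\{\kappa\sqrt s\log(1/\epsilon),\,Ns\})$ queries.*

*Proof.* Let $k=\lfloor N/s\rfloor$. By Theorem 1, we may assume $s\ge s_0$ and $L\ge6k$. Set
$$m=\lfloor s/3\rfloor,\qquad\tau=\frac{12}\kappa,\qquad\ell=\Big\lfloor\min\Big\{\frac L{6k},\ cm^{3/2}\Big\}\Big\rfloor\ge1,$$
and take $\mu$ and $D$ from Lemma 1. For blocks $M_j=Y_j+t_j\tau uu^T$ of the form (2.2), define
$$A=\frac13\bigoplus_{j=1}^k\begin{pmatrix}I&0&0\\-M_j&I&0\\0&-u^T&\tau\end{pmatrix},\qquad|b\rangle=\frac1{\sqrt k}\bigoplus_{j=1}^k\begin{pmatrix}u\\0\\0\end{pmatrix}.$$
The sparsity is at most $m+1\le s$, the dimension is $k(2m+1)\le N$, and $\|A\|\le2/3$. The inverse of the $j$th block of $3A$ acts as
$$(f_1,f_2,f_3)\mapsto\big(f_1,\ M_jf_1+f_2,\ \tau^{-1}(u^TM_jf_1+u^Tf_2+f_3)\big).$$
Its norm is at most $\sqrt{3+3/\tau^2}\le2/\tau$. Thus $\|A^{-1}\|\le6/\tau=\kappa/2$, and (2.4) holds.

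The solution is proportional to $\bigoplus_j(u,\ Y_ju+t_j\tau u,\ t_j)$, and $Y_ju$ is orthogonal to $u$ by (2.1). Let $Q$ project onto the first $m$ coordinates of every block. Writing $v_j=t_j^2$, we obtain
$$\langle x|Q|x\rangle=f:=\Big(1+\frac1k\sum_{j=1}^k\big(\|Y_ju\|^2+(1+\tau^2)v_j\big)\Big)^{-1}.$$
Since $\|Y_ju\|^2+\tau^2\le1$, we have $f\ge1/3$ for all $v\in[0,1]^k$. Put $n=k\ell$. For every fixed $Y_1,\dots,Y_k$,
$$(-1)^n\,\partial_{v_1}^\ell\cdots\partial_{v_k}^\ell f=n!\Big(\frac{1+\tau^2}k\Big)^nf^{\,n+1}\ge\frac{n!}{k^n\,3^{n+1}} .$$
Apply (2.3) in each variable $v_j$, and then average over the $Y_j$, whose law does not depend on the $t_j$. Using $n!\ge(n/e)^n$ and $18e<50$, we find
$$\psi_{\rm even}^{\otimes k}(f)\ge\frac{n!}{(2\ell)^n\,k^n\,3^{n+1}}\ge\frac13(6e)^{-n}\ge50^{-n}.$$

Suppose a solver for Problem 1 makes $T\le kD/4$ queries. Apply Lemma 2 to $\psi_{\rm even}$. Here $\alpha=1$, so $|p-f|\le4\epsilon$. As $L\ge6n$, we have $\epsilon\le400^{-n}$, and therefore
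$$\psi_{\rm even}^{\otimes k}(p)\ge50^{-n}-4\cdot400^{-n}\ge100^{-n}.$$
But (2.5) bounds the same quantity by $(8\eta^\ell)^{k/2}\le(8\eta)^{n/2}<100^{-n}$. We conclude that
$$T>\frac c4\,k\min\Big\{\frac{\ell\kappa\sqrt m}{12},\ m^2\Big\}.$$
Finally, $k\ell=\Theta(\min\{L,km^{3/2}\})$, $m=\Theta(s)$ and $km^2=\Theta(Ns)$. The right side is therefore $\Omega(\min\{\kappa\sqrt s\,L,\,Ns\})$. ∎

## 5 Matching upper bound

We use three known results.

1. There is a flagged solver with $O(\kappa\sqrt s\,L)$ queries [6, Theorem 4].
2. For Hermitian $A$, one can block encode an invertible matrix $B$ exactly with $O(1)$ queries, where $\|B\|\le1$ and $\|B^{-1}\|\le\omega:=5\kappa\sqrt s$. A known coordinate embedding $S$ satisfies $S^\dagger B^{-1}S=\sqrt s\,A^{-1}$, and $w=B^{-1}S|b\rangle$ satisfies $\|w\|^2\le3\|S^\dagger w\|^2$ [6, Theorem 5 and Section 2.4].
3. Given an exact block encoding of $X$ with $\|X^{-1}\|\le\Lambda$, where $\Lambda\ge2$, one can block encode $X^{-1}/(2\Lambda)$ to error $\xi\le1/2$ with $O(\Lambda\log(1/\xi))$ uses. Given a block encoding, to error $\xi$, of a unitary divided by a known constant, oblivious amplitude amplification implements the controlled unitary to error $O(\sqrt\xi)$ with $O(1)$ uses [13].

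We construct a reflection about $|x\rangle$ and use it to check a candidate solution with increasing accuracy. Kernel reflections appear in Dalzell's solver [14], and checks of increasing reliability appear in robust search [15]. The point here is to reflect about $|x\rangle$ itself, without the auxiliary components of $w$.

**Theorem 3 (Upper bound without a flag).** *Problem 1 can be solved with $O(\min\{\kappa\sqrt s\log(1/\epsilon),\,Ns\})$ queries. Together with Theorem 2, this proves (1.1).*

*Proof.* With $O(Ns)$ queries we can read $A$, after which no further queries are needed. It remains to achieve $O(\omega L)$. By the standard Hermitian dilation [1], we may assume $A=A^\dagger$. Put $\Pi=SS^\dagger$ and $\bar b=S|b\rangle$, and define
$$C=\begin{pmatrix}\Pi/\omega&B^\dagger&0\\B&0&-\bar b\\0&-\bar b^\dagger&0\end{pmatrix}.$$
This is a sum of three block-encoded contractions, so $C/3$ has an exact block encoding with $O(1)$ queries.

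Consider $C(v,y,\alpha)=(f_1,f_2,f_3)$. The second row determines $v$ in terms of $\alpha$. Multiplying the first row by $w^\dagger$ and using the third determines $\alpha$. The result is
$$v=B^{-1}f_2+\alpha w,\qquad\alpha=\frac{\omega(w^\dagger f_1+f_3)-w^\dagger\Pi B^{-1}f_2}{\|\Pi w\|^2},\qquad y=(B^\dagger)^{-1}\Big(f_1-\frac{\Pi v}\omega\Big).$$
We have $1\le\|w\|^2\le3\|\Pi w\|^2$. For a right-hand side of norm $1$, it follows that $|\alpha|\le|\alpha|\|w\|\le9\omega$, $\|v\|\le10\omega$ and $\|y\|\le11\omega$. Hence $\|C^{-1}\|\le18\omega$.

The upper left block of $C^{-1}$ is $\omega ww^\dagger/\|\Pi w\|^2$, and its compression by $S$ is exactly $\omega|x\rangle\langle x|$. Inverting $C/3$ with $\Lambda=54\omega$ thus block encodes $|x\rangle\langle x|/36$. A linear combination with the identity block encodes $(2|x\rangle\langle x|-I)/73$. Amplification and a Hadamard test now implement the projective measurement $\{|x\rangle\langle x|,\,I-|x\rangle\langle x|\}$. Achieving trace-distance error $\xi$ in the joint outcome and post-measurement state costs $O(\omega\log(1/\xi))$ queries.

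Let *test $j$* be this measurement with error $\xi_j=e^{-2^j}/100$, accepting on the first outcome. Put $j_*=\lceil\log_2L\rceil$. A *trial* runs the flagged solver with error $1/100$ and ignores the flag. It then applies tests $1,\dots,j_*$, stopping at the first rejection. A trial that ends at test $j$ costs $O(\omega2^j)$ queries.

The initial state has fidelity at least $0.49$ with $|x\rangle$, so a trial is accepted with probability at least $0.49-\sum_j\xi_j\ge0.4$. Its unnormalized accepted state is within $2\xi_{j_*}$ in trace norm of a multiple of $|x\rangle\langle x|$. Conditioned on acceptance, its trace distance from $|x\rangle$ is therefore at most $5\xi_{j_*}\le\epsilon/2$.

Two consecutive ideal measurements agree. So for $j\ge2$, a trial is rejected at test $j$ with probability at most $\xi_{j-1}+\xi_j\le e^{-2^{j-1}}$. Give a trial rejected at test $j$ the weight $W=2^j$. For a small enough absolute constant $a>0$,
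$$\mathbb E\big[e^{aW}\mathbf 1_{\rm rejected}\big]\le0.6+(e^{2a}-1)+\sum_{j\ge2}e^{-2^{j-1}}(e^{a2^j}-1)\le\frac34 .$$
Repeat independent trials until one is accepted. The total weight $W_{\rm tot}$ of the rejected trials satisfies $\mathbb Ee^{aW_{\rm tot}}\le\sum_{i\ge0}(3/4)^i=4$. If the accumulated weight exceeds $a^{-1}\ln(8/\epsilon)$, stop and output an arbitrary state. By Markov's inequality, this happens with probability at most $\epsilon/2$. The output is then within trace distance $\epsilon$ of $|x\rangle$, and every run uses $O(\omega L)$ queries. ∎

## 6 Discussion

The query complexity of QLS has only two regimes. It grows as $\kappa\sqrt s\log(1/\epsilon)$ until it reaches the number of matrix entries, and a small dimension gives no advantage before that point. For dense matrices, order $N^2$ queries are forced by $\kappa=N^{3/2}$ at constant error, and also by $\log(1/\epsilon)=N^{3/2}$ at constant condition number. The hard instances are real and use $O(\log(\kappa s/\epsilon))$ bits per entry.

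For flagged solvers, Theorem 1 gives the same characterization when $N=\Omega(s\log(1/\epsilon))$. This includes the range of dimensions treated in Refs. [4–7], and every dimension when the error is constant. We have not determined the flagged complexity throughout the remaining range. The proof of Theorem 2 does not extend to it, because an input-dependent success probability could cancel the normalization factor on which the argument relies. It also remains to find the dependence on $N$ for the positive-definite systems of Ref. [8].

## References

[1] A. W. Harrow, A. Hassidim and S. Lloyd, "Quantum algorithm for linear systems of equations," Phys. Rev. Lett. 103, 150502 (2009).

[2] P. C. S. Costa, D. An, Y. R. Sanders, Y. Su, R. Babbush and D. W. Berry, "Optimal scaling quantum linear-systems solver via discrete adiabatic theorem," PRX Quantum 3, 040303 (2022).

[3] P. C. S. Costa, D. An, R. Babbush and D. W. Berry, "The discrete adiabatic quantum linear system solver has lower constant factors than the randomized adiabatic solver," arXiv:2312.07690.

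[4] H. Mori, Y. Kikuchi, M. Benedetti and M. Rosenkranz, "Sparsity-dependent complexity lower bound of quantum linear system solvers," arXiv:2601.16697.

[5] D. Patel, "Optimal joint lower bound for sparse quantum linear system solvers," arXiv:2609.22445.

[6] C. Bravo-Prieto, A. W. Harrow and R. Kothari, "An optimal quantum linear systems algorithm," arXiv:2609.35660.

[7] D. W. Berry, A. Rawat, S. Simon and G. H. Low, "Root-sparsity scaling for Hamiltonian simulation, differential equations and linear-system solvers," arXiv:2610.02939.

[8] Z. Dong and X. Fan, "Tight quantum query bounds for sparse positive-definite linear systems," arXiv:2612.21106.

[9] D. Orsucci and V. Dunjko, "On solving classes of positive-definite quantum linear systems with quadratically improved runtime in the condition number," Quantum 5, 573 (2021).

[10] S. Dörn and T. Thierauf, "The quantum query complexity of the determinant," Inf. Process. Lett. 109 (2009).

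[11] R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf, "Quantum lower bounds by polynomials," J. ACM 48, 778 (2001).

[12] A. Nayak and F. Wu, "The quantum query complexity of approximating the median and related statistics," STOC 1999.

[13] A. Gilyén, Y. Su, G. H. Low and N. Wiebe, "Quantum singular value transformation and beyond," STOC 2019; full version arXiv:1806.01838.

[14] A. M. Dalzell, "A shortcut to an optimal quantum linear system solver," arXiv:2406.12086.

[15] P. Høyer, M. Mosca and R. de Wolf, "Quantum search on bounded-error inputs," ICALP 2003.

[16] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1 (2001).

[17] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press (2014), Chapters 9 and 11.

[18] I. Diakonikolas, D. M. Kane and J. Nelson, "Bounded independence fools degree-2 threshold functions," FOCS 2010.

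[19] A. A. Sherstov, "Strong direct product theorems for quantum communication and query complexity," SIAM J. Comput. 41, 1122 (2012).

## A Proof of Lemma 1

Let $J$ be the $m\times m$ all-ones matrix, and let $V$ be the space of real $m\times m$ matrices whose entries sum to zero. Let $G$ be a standard Gaussian vector in $V$ with the Frobenius inner product. If $g\sim\mathcal N(0,1)$ is independent of $G$, then $G+gJ/m$ has independent standard normal entries. We use the following standard facts.

- We have $\mathbb E\|G\|\le2\sqrt m$ and $\Pr[\|G\|\ge2\sqrt m+t]\le e^{-t^2/2}$ for $t\ge0$. The first bound follows by Jensen's inequality from the same bound for $G+gJ/m$, and the second is Gaussian concentration [16].
- A polynomial $P$ of degree at most $K$ in Gaussian variables satisfies $\|P\|_4\le3^{K/2}\|P\|_2$ [17].
- The operator that sends $f$ to $Y\mapsto\mathbb Ef(\rho Y+\sqrt{1-\rho^2}\,G)$ multiplies the Hermite component of degree $j$ by $\rho^j$ [17].
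- A univariate polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+2|z|)^d$ at every $z\in\mathbb C$ (Bernstein's growth inequality).

We first show that averages of local functions vary slowly with the mean, even in the presence of a polynomial weight.

**Lemma 3 (Analytic dependence on the mean).** *Let $D\ge1$ and $K\ge0$ be integers with $D+K\le m^2/8$. Let $F:\mathbb R^{m\times m}\to[-1,1]$ be $D$-local, and let $P$ be a real polynomial on $V$ of degree at most $K$ with $\mathbb EP(G)^2\le1$. Then $q(t)=\mathbb E[P(G)F(G+tJ)]$ extends to an entire function, and*
$$|q(z)|\le e^{\Gamma|\mathrm{Im}\,z|}\quad\text{for }|\mathrm{Im}\,z|\le1,\qquad\text{where }\Gamma=7D+10K^{3/4}\sqrt m .$$

*Proof.* Put $n=m^2$ and $d=D+K$. Extend $P$ to all matrices by making it constant along $J$. Then $PF$ is a finite sum of functions of polynomial growth, each depending on at most $d$ entries. Any $d<n$ entries of $G$ have a non-degenerate Gaussian density, so $q$ is continuous. Also $|q|\le1$ on $\mathbb R$.

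Let $\varphi$ be the standard normal density, and define the entire function
$$h(z)=\int P(X)F(X)\prod_{j=1}^n\varphi(X_j-z)\,dX .$$
For real $t$ we have $h(t)=\mathbb E\,q(t+g/m)$. We claim that, for real $t$ and $y$,
$$|h(t+iy)|\le\Xi\,81^de^{dy^2},\qquad\Xi=(5n/K)^{K/2},\tag{A.1}$$
with $\Xi=1$ if $K=0$.

Translating $F$ along $J$ preserves the hypotheses, so we may take $t=0$. With $\Lambda=4e^{y^2/2}$, write
$$\frac{\varphi(x-iy)}{\varphi(x)}=e^{iyx+y^2/2}=1+\Lambda\big(a_1(x)+ia_2(x)\big).$$
The real functions $a_1,a_2$ have Gaussian mean zero and are bounded by $1/2$. For $X$ with independent standard normal entries, set
$$\Phi(\alpha_1,\alpha_2)=\mathbb E\Big[P(X)F(X)\prod_{j=1}^n(1+\sigma_j)\Big],\qquad\sigma_j=\alpha_1a_1(X_j)+\alpha_2a_2(X_j).$$
Then $h(iy)=\Phi(\Lambda,i\Lambda)$. A product of more than $d$ distinct $\sigma_j$ is orthogonal to $PF$, so $\Phi$ is a polynomial of degree at most $d$.

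For $\alpha_1,\alpha_2\in[-1,1]$, the function $\prod_j(1+\sigma_j)$ is a probability density with respect to the law of $X$. The products $\sigma_I=\prod_{j\in I}\sigma_j$ are mutually orthogonal and have $L^2$ norm at most $1$. They are orthogonal to $P^2$ when $|I|>2K$. Two applications of the Cauchy–Schwarz inequality give
$$|\Phi|^2\le\mathbb E\Big[P^2\sum_{|I|\le2K}\sigma_I\Big]\le\|P\|_4^2\Big(\sum_{j\le2K}\binom nj\Big)^{1/2}\le3^K\Big(\frac{en}{2K}\Big)^K\le\Xi^2 .$$
Bernstein's inequality in each variable yields $|\Phi(\Lambda,i\Lambda)|\le\Xi(1+2\Lambda)^{2d}$, which proves (A.1).

Next we undo the Gaussian average that relates $h$ to $q$. Define $\tilde q(z)=\mathbb E\,h(z+ig/m)$. Since $2d/n\le1/4$ and $\mathbb Ee^{g^2/4}=\sqrt2$, (A.1) shows that $\tilde q$ is entire and that
$$|\tilde q(t+iy)|\le\sqrt2\,\Xi\,81^de^{2dy^2}.\tag{A.2}$$
Let $g'$ be an independent copy of $g$. The law of $g'+ig$ is rotation invariant, so the mean value property gives
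$$\mathbb E\,\tilde q(t+g'/m)=\mathbb E\,h\big(t+(g'+ig)/m\big)=h(t)=\mathbb E\,q(t+g'/m).$$
The bounded continuous function $q-\tilde q$ on $\mathbb R$ thus has zero convolution with a Gaussian. The translates of a Gaussian span a dense subspace of $L^1(\mathbb R)$ by Wiener's theorem, so $q=\tilde q$ on $\mathbb R$.

On the strip $|\mathrm{Im}\,z|\le1$, (A.2) gives $\ln|\tilde q|\le7d+\frac K2\ln(5n/K)\le\Gamma$, where we used $\ln(n/K)\le4(n/K)^{1/4}$. On the real axis, $|\tilde q|\le1$. Hadamard's three-lines theorem, applied to each half of the strip, completes the proof. ∎

We now choose a polynomial weight that enforces the norm bound. Smoothing an indicator before approximating it by a polynomial is a technique from pseudorandomness; see, for example, Ref. [18].

**Lemma 4 (Spectral cutoff).** *For $m\ge2$ and $\lambda\ge3$, there are a probability measure $\nu$ on $\{Y\in V:\|Y\|\le16\sqrt m\}$ and a real polynomial $P$ on $V$ of degree at most $\lambda^2/m$ such that $\mathbb EP(G)^2\le9$ and*
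$$\big|\nu(f)-\mathbb E[P(G)f(G)]\big|\le6e^{-\lambda}\quad\text{for every Borel }f:V\to[-1,1].$$

*Proof.* Let $\mathcal B=\{Y\in V:\|Y\|>16\sqrt m\}$. We construct a function $\chi:V\to[0,1]$ and a polynomial $P_0$ of degree at most $\lambda^2/m$ such that, under the law of $G$,
$$\mathbb E\chi\ge\tfrac12,\qquad\mathbb E[\chi\mathbf 1_{\mathcal B}]\le e^{-\lambda},\qquad\|P_0\|_2\le1,\qquad\|\chi-P_0\|_2\le e^{-\lambda}.\tag{A.3}$$
If $\lambda\le2m$, take $\chi=P_0=1$, using $\Pr[G\in\mathcal B]\le e^{-98m}$.

If $\lambda>2m$, put $\rho=e^{-m/\lambda}>1/2$ and
$$\chi(Y)=\Pr\big[\|\rho Y+\sqrt{1-\rho^2}\,G\|\le4\sqrt m\big].$$
Then $\mathbb E\chi=\Pr[\|G\|\le4\sqrt m]\ge1/2$. Let $P_0$ be the sum of the Hermite components of $\chi$ of degree at most $\lambda^2/m$. We have $\|P_0\|_2\le1$ and $\|\chi-P_0\|_2\le\rho^{\lambda^2/m}=e^{-\lambda}$. For $Y\in\mathcal B$, the event defining $\chi(Y)$ forces $\sqrt{1-\rho^2}\,\|G\|\ge4\sqrt m$. Since $1-\rho^2\le2m/\lambda$, this implies
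$$\|G\|\ge2\sqrt{2\lambda}\ge2\sqrt m+\sqrt{2\lambda}.$$
Hence $\chi\le e^{-\lambda}$ on $\mathcal B$, and (A.3) follows.

In both cases, $Z_0=\mathbb E[\chi(1-\mathbf 1_{\mathcal B})]\ge1/2-e^{-3}\ge1/3$. Let $\nu$ have density $\chi(1-\mathbf 1_{\mathcal B})/Z_0$ with respect to the law of $G$, and put $P=P_0/Z_0$. Then $\|P\|_2\le3$, and the $L^1$ distance between $P$ and this density is at most $6e^{-\lambda}$. ∎

*Proof of Lemma 1.* Put $R=1+6e/\eta$ and $a=\ln(12/\eta)$. Choose $c>0$ so small that
$$c\le R^{-3},\qquad c+a^2c^2\le1/8,\qquad R\big(119c+10a^{3/2}\sqrt c\big)\le1 .$$
Apply Lemma 4 with $\lambda=a\ell$, and let $\mu$ be the law of $Y/(17\sqrt m)$ for $Y\sim\nu$. Then (2.1) holds. With $\theta=17\tau/\sqrt m\le m^{-1/2}$, the measure $\mu_t$ is the law of $(Y+t\theta J)/(17\sqrt m)$.

Both $\psi_{\rm odd}$ and $\psi_{\rm even}$ have total variation norm at most $1$ and annihilate constants, so we may assume $D\ge1$. Let $K=\lfloor\lambda^2/m\rfloor$. Since $\ell\le cm^{3/2}$, we have $D+K\le(c+a^2c^2)m^2\le m^2/8$. For $\lfloor D\rfloor$ and $K$, the exponent $\Gamma$ of Lemma 3 satisfies
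$$\Gamma\theta\le119c\,\ell+10(a\ell)^{3/2}m^{-3/4}\le\big(119c+10a^{3/2}\sqrt c\big)\ell\le\ell/R .$$
Also $\theta R\le1$, because $1\le cm^{3/2}$ implies $\sqrt m\ge R$.

Let $F$ be $D$-local with $|F|\le1$. Apply Lemma 3 to $P/3$ and $X\mapsto F(X/(17\sqrt m))$, and set $f(z)=3q(\theta z)$. This entire function satisfies
$$|f(z)|\le3e^\ell\quad(|z|\le R),\qquad|\mu_t(F)-f(t)|\le6e^{-\lambda}\le\eta^\ell/2\quad(-1\le t\le1).$$

If $\ell=1$, Cauchy's estimate gives $|f'|\le3e/(R-1)=\eta/2$ on $[-1,1]$. Hence $|\psi_{\rm odd}(F)|\le\eta$.

For general $\ell$, write $(f(z)+f(-z))/2=\phi(z^2)$. The function $\phi$ is entire and bounded by $3e^\ell$ on the disc of radius $R^2$. Cauchy's estimate gives $|\phi^{(\ell)}|\le3e^\ell\,\ell!\,(R-1)^{-\ell}$ on $[0,1]$. By (2.3) and $\ell!\le\ell^\ell$,
$$|\psi_{\rm even}(F)|\le3(\eta/6)^\ell+\eta^\ell/2\le\eta^\ell .\qquad∎$$

## B Construction of the oracle and proof of Lemma 2

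We first give the entries finite encodings. Choose a finite set $\Sigma$ of non-zero dyadic rationals and a Borel map $\pi:\mathbb R\to\Sigma$ with $|\pi(t)-t|\le\epsilon/(2\kappa s)$ on $[-1,1]$. Numbers with $O(\log(\kappa s/\epsilon))$ bits suffice. Obtain $\tilde A$ by applying $\pi$ to every entry of $A$ in the fixed pattern. The support of $\tilde A$ is exactly that pattern, so its position oracles can be fixed in advance. Its value oracle is a query to the string in $\Sigma^{km^2}$ formed by the rounded entries of the $-M_j/3$.

On $\mathcal S^k$, sparsity gives $\|\tilde A-A\|\le\epsilon/(2\kappa)$. By (2.4), $\|\tilde A\|\le1$ and $\|\tilde A^{-1}\|\le\kappa$, so $\tilde A$ is a valid input. Moreover,
$$\big\|\tilde A^{-1}|b\rangle-A^{-1}|b\rangle\big\|\le\|\tilde A^{-1}\|\,\|A-\tilde A\|\,\big\|A^{-1}|b\rangle\big\|\le\tfrac\epsilon2\big\|A^{-1}|b\rangle\big\|.$$
The normalized solutions therefore differ by at most $\epsilon$.

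Run the solver on $\tilde A$. On success, measure $Q$ and report the result; on failure, report $0$. Let $p$ be the expected report. Conditioned on success, the output is within trace distance $2\epsilon$ of $|x\rangle$. This gives (2.6), with $\alpha$ equal to the success probability.

A circuit with $T$ queries is defined on all strings in $\Sigma^{km^2}$, including those that violate the promise, so $|p|\le1$ everywhere. After deferring measurements, each amplitude is $T$-local, because a query increases locality by at most one [11]. Hence $p$ is $2T$-local, with $2T\le kD/2$.

To prove (2.5), we use a duality argument in the style of Sherstov's direct product theorems [19]. Let $\bar\psi$ be the image of $\psi$ under the entrywise map $M\mapsto\pi(-M/3)$. This map preserves locality, so $|\bar\psi(F)|\le\xi\|F\|_\infty$ for every $D$-local $F$ on the finite set $\Sigma^{m^2}$. By the Hahn–Banach theorem, some signed measure $\psi_0$ with $\|\psi_0\|_1\le\xi$ agrees with $\bar\psi$ on these functions. Then $\psi_1=\bar\psi-\psi_0$ annihilates them and satisfies $\|\psi_1\|_1\le2$.

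Expand $(\psi_0+\psi_1)^{\otimes k}$ into $2^k$ terms. Suppose a term has $\psi_1$ in at least $k/2$ blocks. Each summand of $p$ depends on at most $D$ entries in one of those blocks, so the term annihilates $p$. Every other term has norm at most $(2\xi)^{k/2}$. Therefore
$$|\psi^{\otimes k}(p)|\le2^k(2\xi)^{k/2}=(8\xi)^{k/2}.\qquad∎$$
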